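\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\wx}{\widehat{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The dual proximal step changes the convergence exponent]
{The Dual Proximal Step Changes the Convergence Exponent of the Inertial Proximal DC Algorithm}
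\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize\noindent{\bf Abstract.}
This paper concerns the inertial Bregman proximal DC algorithm of Pan, Zhou, He and Ling, which minimizes $f-g$ by alternating proximal steps on $g^*$ and on $f$, with weights $\beta$ and $\tau$. We study it with the Euclidean kernel when $f-g$ is convex and $\nabla g$ is $L$-Lipschitz. On this class the ordinary proximal DC algorithm has the dimension-free rate $O(1/N)$. We show that the dual proximal step destroys this rate: for all $\beta,\tau,L>0$ and every constant inertia $\alpha\in[0,1)$, the worst-case exponent is at most $(1+\gamma^2/64)^{-1/2}$ for an explicit $\gamma>0$. The objectives in our examples are weighted $\ell_1$ norms in dimension $O(\log N)$, and every subproblem is solved exactly. Without inertia, where the method is that of Banert and Bo\c{t}, the exponent is at least $(1+\gamma^2)^{-1/2}$. With constant inertia, a polynomial rate holds for every $L$ if and only if $\alpha^2\le4\beta\tau(1-\alpha)$. With Nesterov's inertial parameters, the objective values can tend to infinity in the plane, for every $L$.

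\noindent{\bf Keywords.} Difference-of-convex programming; double-proximal algorithm; inertia; worst-case complexity; smooth convex interpolation.

\noindent{\bf 2020 Mathematics Subject Classification.} 65K10, 90C25, 90C26, 90C60.\par}

\section{Introduction}\label{Sec:Int}

Our subject is the difference-of-convex (DC) program
\begin{equation}\label{prob}
\min_{x\in\RR^n}\ \Phi(x):=f(x)-g(x),
\end{equation}
with $f$ and $g$ proper, closed and convex. The DC algorithm (DCA, see \cite{PDLT97}) linearizes $g$ at the current iterate. Its proximal version \cite{SSC03} picks $\xi^{k+1}\in\partial g(x^k)$ and computes
\begin{equation}\label{pdca}
x^{k+1}=\arg\min_x\Big\{f(x)-\ip{\xi^{k+1}}{x}+\frac\tau2\|x-x^k\|^2\Big\}.
\end{equation}
Banert and Bo\c{t} \cite{BB19} removed the choice of a subgradient by means of a proximal step on the conjugate function:
\begin{equation}\label{dualprox}
\xi^{k+1}=\arg\min_\xi\Big\{g^*(\xi)-\ip{x^k}{\xi}+\frac\beta2\|\xi-\xi^k\|^2\Big\}.
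\end{equation}
The inertial Bregman proximal DC algorithm (iBPDCA) of Pan, Zhou, He and Ling \cite{PZHL24} performs both steps from an extrapolated point. It also allows a Bregman kernel and a further smooth term in \eqref{prob}. Both papers study the convergence of bounded runs under the Kurdyka--{\L}ojasiewicz condition, and \cite{BB19} derives asymptotic rates from the {\L}ojasiewicz exponent.

How far can such guarantees be improved? A natural test is the favorable case in which $\Phi$ is convex with a minimizer $x^\star$ and $\nabla g$ is $L$-Lipschitz. The proximal DCA is then the Bregman proximal point method for $\Phi$ with kernel $g+\frac\tau2\|\cdot\|^2$, so that
\begin{equation}\label{dcarate}
\Phi(x^N)-\Phi(x^\star)\le\frac{(L+\tau)\|x^0-x^\star\|^2}{2N};
\end{equation}
see \cite{CT93,FFS23}. Further worst-case results for the DCA are given in \cite{AKZ24,GT26}. One might expect \eqref{dualprox} to affect only the constant in \eqref{dcarate}, and inertia to improve the rate. We know of no earlier lower bound for methods that use \eqref{dualprox}.

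We show that both expectations fail. Take the Euclidean kernel and a constant inertial parameter $\alpha\in[0,1)$. Let $p^\star$ be the supremum of the $p$ for which iBPDCA has the rate $O(N^{-p})\|x^0-x^\star\|^2$ on this class, uniformly in the dimension. Put
\begin{equation}\label{gamma}
a=(1-\alpha)\tau,\qquad K=(1-\alpha)(\tau+L)+\beta L^2,\qquad \gamma=\frac{\beta L^2}{\sqrt{aK}}.
\end{equation}
Our main result is the estimate
\begin{equation}\label{main}
\frac1{\sqrt{1+\gamma^2}}\ \le\ p^\star\ \le\ \frac1{\sqrt{1+\gamma^2/64}}\ <\ 1\qquad(\alpha=0).
\end{equation}
The upper bound on $p^\star$ holds for every $\alpha\in[0,1)$, and it decreases as $\alpha$ grows. For $\alpha>0$, the lower bound holds with $42\gamma^2$ in place of $\gamma^2$, provided that $\alpha^2\le\beta a$ and $\beta L^2\ge(1-\alpha)(\tau+L)$. Thus, when $\alpha^2\le\beta a$ and $L$ is large, $p^\star$ is of order $L^{-1}\sqrt{a/\beta}$. The Lipschitz constant, which is a prefactor in \eqref{dcarate}, moves into the exponent.

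We also prove that $p^\star>0$ for every $L$ exactly when $\alpha^2\le4\beta\tau(1-\alpha)$. Beyond this range, for large $L$, there is a planar problem with a convex coercive objective on which the method visits the minimizer and then climbs forever. For the Nesterov parameters used in the experiments of \cite{PZHL24}, this happens for every $L$.

The following heuristic explains \eqref{main}, although the proofs do not use it. Slowly moving iterates approximately obey
\[
\big((1-\alpha)(\tau I+\nabla^2g)+\beta(\nabla^2g)^2\big)\,\dot x\in-\partial\Phi(x).
\]
For $\beta=0$ the metric is a Hessian, as in the continuous-time DCA of Niu \cite{Niu26}, and a Bregman distance to $x^\star$ decreases. The term $\beta(\nabla^2g)^2$ need not be a Hessian, and it acts like a relative error in the subgradient. In the theory of relatively inexact methods (see \cite{VG25} and its references), such errors are chosen freely at every step. Here there are no errors to choose, since the parameters are fixed and the subproblems are solved exactly. The whole deflection must be produced by one smooth convex function $g$, and the main task is to determine how large it can be.

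Section \ref{Sec:Pre} collects the tools from convex analysis. Section \ref{Sec:Alg} states the algorithm and proves the convergence rates. Section \ref{Sec:Ex} constructs the two families of examples, and Section \ref{Sec:Con} concludes.

\section{Preliminaries}\label{Sec:Pre}

We work in a real Hilbert space $\HH$, which is finite-dimensional except in one example. For a differentiable convex function $\phi$, let $\B_\phi(u,v)=\phi(u)-\phi(v)-\ip{\nabla\phi(v)}{u-v}\ge0$. The three-point identity \cite{CT93} gives
\begin{equation}\label{three}
\B_\phi(0,u')-\B_\phi(0,u)\le\ip{\nabla\phi(u')-\nabla\phi(u)}{u'}.
\end{equation}
We call a function $L$-smooth if its gradient is $L$-Lipschitz on $\HH$. The next facts are standard; see \cite[Theorem 18.15]{BC17}.

\begin{lemma}\label{lem:smooth}
A proper closed convex function $g$ is $L$-smooth if and only if $g^*$ is $(1/L)$-strongly convex. In this case $\B_g(u,v)\le\frac L2\|u-v\|^2$ and
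\[
\|\nabla g(u)-\nabla g(v)\|^2\le L\ip{\nabla g(u)-\nabla g(v)}{u-v}.
\]
The last inequality is equivalent to $\|\nabla g(u)-\nabla g(v)-\frac L2(u-v)\|\le\frac L2\|u-v\|$.
\end{lemma}

Our examples prescribe a trajectory first and fit a function to it afterwards, a strategy also used in \cite{GDT23}. They rely on the interpolation theorem of Taylor, Hendrickx and Glineur \cite{THG17}; see \cite{AM17} for infinite families. We recall its short proof.

\begin{lemma}[smooth convex interpolation]\label{lem:interp}
Suppose that each member $P$ of a nonempty indexed family of points of $\HH$ carries a value $F(P)\in\RR$ and a vector $G(P)\in\HH$, and that
\[
Q(P,P'):=F(P)-F(P')-\ip{G(P')}{P-P'}-\frac1{2L}\|G(P)-G(P')\|^2\ge0
\]
for all members $P,P'$. Then some $L$-smooth convex function $g$ satisfies $\nabla g(P)=G(P)$ for all members $P$.
\end{lemma}

\begin{proof}
Let $\varphi(\xi)=\sup_P\{\ip P\xi-F(P)+\frac1{2L}\|\xi-G(P)\|^2\}$. By hypothesis, the supremum at $\xi=G(P')$ is attained by $P'$. Hence $\varphi$ is proper, closed and $(1/L)$-strongly convex, and $P'\in\partial\varphi(G(P'))$. Take $g=\varphi^*$.
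\end{proof}

\section{Algorithm and convergence analysis}\label{Sec:Alg}

\subsection{Algorithm: iBPDCA}
We fix $\beta,\tau,L>0$ and consider the following class of problems.

\begin{assumption}\label{ass}
The function $g$ is convex and $L$-smooth. The function $\Phi=f-g$ is proper, closed and convex, and it has a minimizer $x^\star$.
\end{assumption}

With the Euclidean kernel and parameters $\alpha_k\in[0,1]$, the algorithm of \cite{PZHL24} for \eqref{prob} reads
\begin{equation}\label{alg}
\begin{aligned}
\wx^k&=x^k+\alpha_k(x^k-x^{k-1}),\\
\xi^{k+1}&=\arg\min_\xi\Big\{g^*(\xi)-\ip{\wx^k}{\xi}+\frac\beta2\|\xi-\xi^k\|^2\Big\},\\
x^{k+1}&=\arg\min_x\Big\{f(x)-\ip{\xi^{k+1}}x+\frac\tau2\|x-\wx^k\|^2\Big\}.
\end{aligned}
\end{equation}
We always start from $x^{-1}=x^0$ and $\xi^0=\nabla g(x^0)$. Both subproblems are strongly convex, so the run is the unique sequence with this initialization that satisfies
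\begin{align}
&\xi^{k+1}=\nabla g(y^{k+1}),\qquad\text{where }\ y^{k+1}:=\wx^k-\beta(\xi^{k+1}-\xi^k),\label{opt1}\\
&s^{k+1}:=\xi^{k+1}-\nabla g(x^{k+1})-\tau(x^{k+1}-\wx^k)\in\partial\Phi(x^{k+1}).\label{opt2}
\end{align}
In particular, $\xi^1=\xi^0$ and $y^1=x^0$.

\begin{definition}\label{def:exp}
For $\alpha_k\equiv\alpha$, let $E_N$ be the supremum of $\Phi(x^N)-\Phi(x^\star)$ over all $n$, all problems on $\RR^n$ that satisfy Assumption \ref{ass}, and all $x^0$ with $\|x^0-x^\star\|\le1$. The \emph{worst-case exponent} is $p^\star=\sup\{p\in\RR:E_N=O(N^{-p})\}$, where $\sup\emptyset=-\infty$.
\end{definition}

\begin{remark}\label{rem:scale}
Replacing $f,g$ by $R^{-2}f(R\,\cdot),R^{-2}g(R\,\cdot)$ and $x^0$ by $x^0/R$ preserves Assumption \ref{ass} and divides the iterates by $R$. Thus the normalization of $\|x^0-x^\star\|$ loses nothing.
\end{remark}

\subsection{Convergence analysis}
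In this subsection $\alpha_k\equiv\alpha\in[0,1)$, and $a,K,\gamma$ are given by \eqref{gamma}. We normalize the problem so that $x^\star=0$, $\Phi(0)=0$ and $\|x^0\|\le1$. The letter $C$ denotes constants that depend only on the numerical parameters, and not on the problem or on $k$. Write
\[
d_k=x^k-x^{k-1},\qquad e_k=\xi^k-\xi^{k-1}.
\]
Following \cite{BB19,PZHL24}, we use the primal-dual value
\[
\Theta_k=f(x^k)+g^*(\xi^k)-\ip{\xi^k}{x^k}=\Phi(x^k)+\B_g(x^k,y^k),\qquad k\ge1.
\]

\begin{lemma}\label{lem:energy}
Suppose that Assumption \ref{ass} holds, and define $A,B>0$ in any one of the following ways:
\begin{itemize}
\item[\rm(i)] if $\alpha^2\le4\beta a$, let $A=a-\alpha^2/(4\beta+1/L)$ and $B=1/(4L)$;
\item[\rm(ii)] if $\alpha^2\le\beta a$, let $A=a/2$ and $B=\beta/2$;
\item[\rm(iii)] if $\alpha=0$, let $A=a/2$ and $B=K/(2L^2)$.
\end{itemize}
Then there are constants $\chi_1,\chi_2\ge0$ such that
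\[
\cE_k=\Theta_k+\chi_1\|d_k\|^2+\chi_2\|e_k\|^2\quad\text{and}\quad\cD_k=A\|d_k\|^2+B\|e_k\|^2
\]
satisfy $\cE_{k+1}\le\cE_k-\cD_{k+1}$ for all $k\ge1$.
\end{lemma}

\begin{proof}
The strong convexity of $g^*$ and the convexity of $f$ give
\begin{align*}
g^*(\xi^{k+1})-g^*(\xi^k)&\le\ip{y^{k+1}}{e_{k+1}}-\tfrac1{2L}\|e_{k+1}\|^2,\\
f(x^{k+1})-f(x^k)&\le\ip{\xi^{k+1}-\tau(d_{k+1}-\alpha d_k)}{d_{k+1}}.
\end{align*}
Since $y^{k+1}=x^k+\alpha d_k-\beta e_{k+1}$, their sum yields
\begin{equation}\label{desc}
\Theta_{k+1}-\Theta_k\le\alpha\ip{d_k}{e_{k+1}}+\tau\alpha\ip{d_k}{d_{k+1}}-\Big(\beta+\frac1{2L}\Big)\|e_{k+1}\|^2-\tau\|d_{k+1}\|^2.
\end{equation}
For $\eta>0$, put $\chi_1=\alpha^2/(4\eta)+\tau\alpha/2$. By Young's inequality, the right-hand side is at most
\[
\chi_1\big(\|d_k\|^2-\|d_{k+1}\|^2\big)-\Big(a-\frac{\alpha^2}{4\eta}\Big)\|d_{k+1}\|^2-\Big(\beta+\frac1{2L}-\eta\Big)\|e_{k+1}\|^2.
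\]
The choices $\eta=\beta+1/(4L)$ and $\eta=\beta/2$ prove (i) and (ii), with $\chi_2=0$.

If $\alpha=0$, then $y^{k+1}-y^k=d_k-\beta(e_{k+1}-e_k)$, and Lemma \ref{lem:smooth} gives
\[
\frac{\|e_{k+1}\|^2}L\le\ip{e_{k+1}}{y^{k+1}-y^k}\le\frac{\|e_{k+1}\|^2}{2L}+\frac L2\|d_k\|^2-\frac\beta2\big(\|e_{k+1}\|^2-\|e_k\|^2\big).
\]
Multiply this by $\tau/L$ and add it to \eqref{desc}. This proves (iii), with $\chi_1=\tau/2$ and $\chi_2=\tau\beta/(2L)$.
\end{proof}

Next we estimate how fast the iterates can move away from the minimizer. Fix $\theta\ge0$ and set
\begin{equation}\label{lambda}
m=\Big(\frac{\theta^2a^2}A+\frac{\beta^2L^2}{4B}\Big)^{1/2}+\frac{\alpha L}{\sqrt A},\qquad
\omega=\frac{\alpha L}{m\sqrt A},\qquad\lambda=1+\frac{m^2}{2a(1+\theta)}.
\end{equation}
We use the point $z^k=x^k+\frac\alpha{1-\alpha}d_k$, familiar from the heavy-ball method \cite{GFJ15}, and define
\[
V_k=\frac a2\|z^k\|^2+\frac{\theta a}2\|x^k\|^2+\B_g(0,x^k)+\frac{\beta L}2\B_g(0,y^k).
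\]

\begin{lemma}\label{lem:dist}
In each case of Lemma \ref{lem:energy}, there is a constant $C_0\ge0$ such that, for all $k\ge1$,
\[
V_{k+1}\le\Big(1+\frac{\lambda-1}{\lambda k}\Big)V_k-\cE_{k+1}+\lambda k\big((1-\omega)\cD_{k+1}+\omega\cD_k\big)+C_0(\cD_k+\cD_{k+1}).
\]
\end{lemma}

\begin{proof}
Write $\overline\cD=\cD_k+\cD_{k+1}$ and $\widetilde\cD=(1-\omega)\cD_{k+1}+\omega\cD_k$. The points $z^k$, $z^{k+1}$, $x^k$ and $y^{k+1}$ all lie within $C\overline\cD^{1/2}$ of $x^{k+1}$. Let
\[
r=\nabla g(x^k)-\nabla g(y^{k+1})-\frac{\beta L}2e_{k+1}-\theta a\,d_{k+1}.
\]
Since $\tau(x^{k+1}-\wx^k)=a(z^{k+1}-z^k)$, we can rewrite \eqref{opt2} as
\begin{align*}
-s^{k+1}-r={}&a(z^{k+1}-z^k)+\theta a(x^{k+1}-x^k)\\
&+\big(\nabla g(x^{k+1})-\nabla g(x^k)\big)+\frac{\beta L}2\big(\nabla g(y^{k+1})-\nabla g(y^k)\big).
\end{align*}
Apply \eqref{three} to the four terms of $V_{k+1}-V_k$, and replace $z^{k+1}$ and $y^{k+1}$ by $x^{k+1}$ in the second factors of the inner products. We obtain
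\begin{equation}\label{Vstep}
V_{k+1}-V_k\le-\ip{s^{k+1}}{x^{k+1}}+\|r\|\,\|x^{k+1}\|+C\overline\cD.
\end{equation}
By the convexity of $\Phi$ and Lemma \ref{lem:smooth}, $\ip{s^{k+1}}{x^{k+1}}\ge\Phi(x^{k+1})\ge\cE_{k+1}-C\overline\cD$.

Because $x^k-y^{k+1}=\beta e_{k+1}-\alpha d_k$, the last assertion of Lemma \ref{lem:smooth} and the Cauchy--Schwarz inequality give
\[
\|r\|\le\theta a\|d_{k+1}\|+\frac{\beta L}2\|e_{k+1}\|+\alpha L\|d_k\|
\le m\big((1-\omega)\cD_{k+1}^{1/2}+\omega\cD_k^{1/2}\big)\le m\widetilde\cD^{1/2}.
\]
The triangle inequality in $\HH\times\HH$ gives $\sqrt{a(1+\theta)}\,\|x^{k+1}\|\le\sqrt{2V_k}+C\overline\cD^{1/2}$. Therefore
\[
\|r\|\,\|x^{k+1}\|\le2\big((\lambda-1)V_k\widetilde\cD\big)^{1/2}+C\overline\cD\le\frac{\lambda-1}{\lambda k}V_k+\lambda k\widetilde\cD+C\overline\cD.
\]
Inserting these bounds into \eqref{Vstep} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:upper}
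Let $\alpha_k\equiv\alpha\in[0,1)$.
\begin{itemize}
\item[\rm(i)] If $\alpha^2\le4\beta a$, then $E_N=O(N^{-p})$ for some $p>0$.
\item[\rm(ii)] If $\alpha^2\le\beta a$, one can take $p=(1+21\beta L^2/a)^{-1/2}$.
\item[\rm(iii)] If $\alpha=0$, one can take $p=(1+\gamma^2)^{-1/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $U_k=V_k+\lambda(k+2C_0+1)\cE_k+(\lambda\omega k+C_0)\cD_k$. Lemmas \ref{lem:energy} and \ref{lem:dist} give
\[
U_{k+1}-U_k\le\frac{\lambda-1}{\lambda k}V_k+(\lambda-1)\cE_{k+1}+\big(2C_0+\lambda\omega-\lambda(2C_0+1)\big)\cD_{k+1}\le\frac{\lambda-1}{\lambda k}U_k,
\]
where we used $\lambda\ge1$, $\omega\le1$ and $\cE_{k+1}\le\cE_k$. The point $x^1$ minimizes $\Phi+\B_g(\cdot,x^0)+\frac\tau2\|\cdot-x^0\|^2$. Comparison with $0$ shows that $\Theta_1+\frac\tau2\|d_1\|^2\le(L+\tau)/2$. As $e_1=0$, it follows that $U_1\le C$. Hence $U_N\le CN^{1-1/\lambda}$, and
\[
\Phi(x^N)\le\cE_N\le CN^{-1/\lambda}.
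\]
This proves (i), with any choice of $\theta$.

In case (ii), take $\theta=L\sqrt{\beta/a}$. Then $m^2/(2a)\le(1+\sqrt5/2)^2\theta^2\le\frac92\theta^2$. With $t=\theta/(1+\theta)$, we get
\[
\lambda^2\le1+\big(9(1-t)+\tfrac{81}4t^2\big)\theta^2\le1+21\theta^2.
\]
In case (iii), choose $\theta>0$ with $\theta^2+2\theta=\gamma^2/4$. Then $m^2/(2a)=\theta^2+\gamma^2/4=2\theta(1+\theta)$. Thus $\lambda=1+2\theta$ and $\lambda^2\le1+\gamma^2$.
\end{proof}

\section{Worst-case examples}\label{Sec:Ex}

Both constructions exploit the lag between $x^k$ and the point $y^k$ at which \eqref{opt1} evaluates $\nabla g$. Given $\alpha\in[0,1]$ and a positive definite matrix $M$, we keep the notation $a=(1-\alpha)\tau$ and write
\begin{equation}\label{lag}
\begin{gathered}
M=\begin{pmatrix}\mu&\kappa\\ \kappa&\mu'\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix},\qquad
\pi=(1-\alpha)b+\beta Mb,\\
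\rho=a+(M\pi)_1=a+(1-\alpha)\mu+\beta(\mu^2+\kappa^2).
\end{gathered}
\end{equation}
If $g$ has Hessian $M$ and the iterates move steadily with step $b$, then $\pi=x^k-y^k$, and $-\rho$ is the slope of $\Phi$ that sustains the motion. Since $\pi_2=\beta\kappa$, the points $y^k$ travel on a different line from the points $x^k$ when $\kappa\ne0$. This leaves room to change $\nabla g$ at the points $x^k$ alone.

\subsection{Slow convergence on weighted \texorpdfstring{$\ell_1$}{l1} norms}
We begin with a curve along which a weighted $\ell_1$ norm decays like $t^{-p}$. Fix $p\in(0,1)$ and $N\in\mathbb N\cup\{\infty\}$. For $\delta>0$ and $t_0\ge1$, put
\[
q=\frac{1-p}2,\qquad\sigma=\frac{\sqrt{1-p^2}}p,\qquad u_i=e^{i\delta},\qquad w_i=\sqrt\delta\,u_i^{-q}.
\]
Let $\mathcal I$ be the set of integers $i\ge0$ with $u_i\le(t_0+N)/\delta$. For $t>0$, define vectors in $\ell^2(\mathcal I)$ by
\[
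X(t)_i=w_i\,t\,(t^{-p}-u_i^{-p}),\qquad S(t)_i=w_iu_i^{-p},\qquad T(t)_i=(1-p)w_it^{-p}\qquad\text{if }u_i>t,
\]
and let these coordinates be zero if $u_i\le t$. The curve $X$ is continuous and piecewise smooth, with $\dot X=T-S$. Each coordinate rises, returns to zero at time $u_i$, and stays there. We sample the curve at $t_k=t_0+k$ and write
\[
X_k=X(t_k),\qquad D_k=X_k-X_{k-1},\qquad S_k=S(t_k),\qquad\ell_k=\frac{p}{\sqrt{1+p}}\,t_k^{q-1}.
\]
Note that $|(D_k)_i|\le w_i$ for $k\ge1$, and that $S_k$ is a subgradient of $X\mapsto\sum_iw_iu_i^{-p}|X_i|$ at $X_k$.

\begin{lemma}\label{lem:curve}
For every integer $J\ge2$ and every $\varepsilon\in(0,\frac12]$, there are $\delta,c>0$ and $t_0\ge1$, independent of $N$, such that the following hold for all integers $j,k\in[1,N]$.
\begin{itemize}
\item[\rm(i)] There are orthonormal vectors $\bt,\bn$, depending on $k$ but not on $j$, such that
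\[
\|D_j-\ell_k\bt\|\le\varepsilon\ell_k\quad\text{and}\quad\|D_j+S_j-\sigma\ell_k\bn\|\le\varepsilon\ell_k\qquad\text{if }|j-k|\le J.
\]
\item[\rm(ii)] $\|X_j-X_k\|\ge J\ell_k/2$ if $j\ge k+J$.
\item[\rm(iii)] $\|X_k\|\ge ck^q$ and $\ip{S_k}{X_k}\ge ck^{-p}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $t=t_k$. The symbol $o(1)$ refers to $\delta\to0$ and is uniform in $t_0$, $N$ and $k$. For fixed $r>0$, summing a geometric series gives
\[
\delta\sum_{i\in\mathcal I,\ u_i>t}u_i^{-r}=(1+o(1))\frac{t^{-r}}r.
\]
We use this with $r=2-2q$, $r=1$ and $r=2q$. Up to errors $o(1)t^{2q-2}$, we find
\[
\|S(t)\|^2=\frac{t^{2q-2}}{1+p},\qquad\ip{S(t)}{T(t)}=\|T(t)\|^2=(1-p)t^{2q-2}.
\]
Hence the Gram matrix of $(T(t)-S(t))/\ell_k$ and $T(t)/(\sigma\ell_k)$ tends to the identity. Let $\bt,\bn$ be their Gram--Schmidt orthonormalization.

Let $t'\in[e^{-2\delta}t,e^{2\delta}t]$. In passing from $t$ to $t'$, at most three coordinates of $S$ and $T$ are switched on or off, each of size $O(\sqrt\delta\,\ell_k)$. The others change by a factor $1+O(\delta)$. We can therefore fix $\delta\in(0,\frac14)$ such that, for all these $t'$,
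\begin{equation}\label{local}
\|T(t')-S(t')-\ell_k\bt\|\le\tfrac\varepsilon2\ell_k,\qquad\|S(t')+\ell_k\bt-\sigma\ell_k\bn\|\le\tfrac\varepsilon2\ell_k.
\end{equation}
For large $t_0$, the range of $t'$ contains $[t-J-1,t+J]$. Integrating $\dot X=T-S$ and using \eqref{local} proves (i). It also proves (ii) when $t_j\le e^{2\delta}t$.

Now choose $i\in\mathcal I$ with $e^\delta t\le u_i\le e^{2\delta}t$. Then $(X_k)_i\ge c_\delta t^q$ and $(S_k)_i\ge c_\delta t^{q-1}$, where $c_\delta>0$ depends only on $\delta$ and $p$. If $t_j>e^{2\delta}t$, then $(X_j)_i=0$. So $\|X_j-X_k\|\ge c_\delta t^q\ge J\ell_k/2$ for large $t_0$, which completes (ii). The same coordinate gives (iii), because all coordinates are nonnegative and $k\le t\le(t_0+1)k$.
\end{proof}

We now show that this curve is an exact run of \eqref{alg} whenever $\sigma<\gamma/8$.

\begin{theorem}\label{thm:lower}
Let $\beta,\tau,L>0$, $\alpha_k\equiv\alpha\in[0,1)$ and $(1+\gamma^2/64)^{-1/2}<p<1$. There are $c,C>0$ with the following property. For every $N\ge2$, there are $n\le C\log N$, a weighted $\ell_1$ norm $\Phi$ on $\RR^n$, an $L$-smooth convex function $g$ and a point $x^0$ with $\|x^0\|\le1$, such that the run \eqref{alg} for $f=\Phi+g$ satisfies
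\begin{equation}\label{slow}
\Phi(x^k)\ge ck^{-p}\quad\text{and}\quad\|x^k\|\ge ck^{(1-p)/2},\qquad1\le k\le N.
\end{equation}
In $\ell^2$, one such problem, with square-summable weights, satisfies \eqref{slow} for all $k\ge1$.
\end{theorem}

\begin{proof}
We allow $N=\infty$, which gives the last assertion. The proof has four steps.

\emph{Step 1: the matrix.} In \eqref{lag}, take
\[
\mu=\frac{La}{a+K},\qquad\kappa=\sqrt{\frac{\mu(L-\mu)}2},\qquad\mu'=\frac{3L}4-\frac\mu2,
\]
and put $\rho'=(M\pi)_2>0$. In both $M$ and $LI-M$, the upper left entry is positive and its Schur complement is $L/4$. So both matrices are positive definite, and the lower right entry of
\[
\big(M(LI-M)\big)^{-1}=L^{-1}\big(M^{-1}+(LI-M)^{-1}\big)
\]
is $8/L^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{room}
\ip{M(LI-M)z}z\ge\frac{L^2}8z_2^2,\qquad z\in\RR^2.
\end{equation}
Since $\mu^2+\kappa^2\le L\mu$, we have $\rho\le a+(K-a)\mu/L=2aK/(a+K)$. Moreover, $\kappa^2=L^2aK/(2(a+K)^2)$. The hypothesis on $p$ thus gives
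\begin{equation}\label{margin}
\frac{L^2\beta^2\kappa^2}{8\rho^2}\ge\frac{\gamma^2}{64}>\sigma^2.
\end{equation}

\emph{Step 2: the trajectory.} Take the curve of Lemma \ref{lem:curve} and a number $Z>0$. The values of $J$, $\varepsilon$ and $Z$ will be fixed in Step 3, in this order. Choose $\mu_0\in(0,L)$ with $\beta\mu_0\ne\alpha$. On $\HH=\ell^2(\mathcal I)\times\ell^2(\mathcal I)\times\RR$, define
\begin{align*}
H(X,Y,\zeta)&=(\mu X+\kappa Y,\ \kappa X+\mu'Y,\ \mu_0\zeta),\\
\Phi(X,Y,\zeta)&=\rho\sum_iw_iu_i^{-p}|X_i|+\rho'\sum_iw_i|Y_i|+(\mu_0+\tau)Z|\zeta|.
\end{align*}
The last coordinate serves only to start the run from rest. Put $W_1=D_1$ and $\zeta_1=Z$, and for $k\ge2$ put
\[
W_k=D_k-\alpha D_{k-1},\qquad\zeta_k=\frac{\beta\mu_0-\alpha}{1+\beta\mu_0}\Big(\frac{\beta\mu_0}{1+\beta\mu_0}\Big)^{k-2}Z.
\]
The proposed run is $x^{-1}=x^0=(X_0,0,Z)$, $\xi^0=\xi^1$, and
\[
x^k=(X_k,0,0),\qquad\xi^k=(\mu X_k-\rho D_k+\tau W_k,\ \kappa X_k-\rho'D_k,\ \mu_0\zeta_k),\qquad1\le k\le N.
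\]
Define $\wx^k$ and $y^k$ from these vectors as in \eqref{alg} and \eqref{opt1}. Then $y^1=x^0$, and the last coordinate of $y^k$ is $\zeta_k$. On the family of all $x^k$ and $y^k$ with $1\le k\le N$, prescribe
\[
F(P)=\tfrac12\ip{HP}P,\qquad G(y^k)=\xi^k,\qquad G(x^k)=Hx^k-\big(\rho(D_k+S_k),0,0\big).
\]
Substitution gives
\begin{equation}\label{subgrad}
\xi^k-G(x^k)-\tau(x^k-\wx^{k-1})=(\rho S_k,\,-\rho'D_k,\,\ast)\in\partial\Phi(x^k),
\end{equation}
because the last entry $\ast$ has absolute value at most $(\mu_0+\tau)Z$.

\emph{Step 3: the interpolation inequalities.} Let $R(P)=G(P)-HP$ and $\Delta=P-P'$. Then
\begin{equation}\label{Qform}
\begin{aligned}
2LQ(P,P')={}&\ip{H(LI-H)\Delta}\Delta-\|R(P)-R(P')\|^2\\
&-2L\ip{R(P')}\Delta-2\ip{H\Delta}{R(P)-R(P')}.
\end{aligned}
\end{equation}
In this step, the constants $C,C_1,c_1$ and those in $O(\cdot)$ do not depend on $J,\varepsilon,Z,N$. The last coordinate of every $R(P)$ is zero. By Lemma \ref{lem:curve}(i), the vectors $R(x^k)$ and $R(y^k)$, as well as the first two blocks of $y^k-x^k$, have norm at most $C\ell_k$. The operator $H(LI-H)$ is bounded below by a positive constant, and $\ell_k$ decreases with $k$. Hence there is $C_1$ such that
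\begin{equation}\label{far}
Q(P,P')\ge0\quad\text{if both indices are at least $k$ and }\|\Delta\|\ge C_1\ell_k.
\end{equation}
We distinguish three kinds of pairs of different members.

(a) \emph{The indices differ by at least $J$.} If $k$ is the smaller index, Lemma \ref{lem:curve}(ii) gives $\|\Delta\|\ge(J/2-2C)\ell_k$. We fix $J$ so large that \eqref{far} applies.

(b) \emph{The indices differ by less than $J$, and neither member is $y^1$ or $y^2$.} The last coordinate contributes a nonnegative term to \eqref{Qform}, so we discard it. Let $k$ be the smaller index, take $\bt,\bn$ from Lemma \ref{lem:curve}(i), and write $z\otimes\bt=(z_1\bt,z_2\bt)$ for $z\in\RR^2$. Up to errors $O(J\varepsilon\ell_k)$, for indices $j\in[k,k+J]$ we have
\[
x^j-x^k=(j-k)\ell_k\,b\otimes\bt,\qquad R(x^j)=-\rho\sigma\ell_k\,b\otimes\bn.
\]
If also $j\ge3$, then, up to errors of the same size,
\[
\xi^j-\xi^{j-1}=\ell_k(Mb)\otimes\bt,\qquad y^j=x^j-\ell_k\,\pi\otimes\bt,\qquad\xi^j=Hx^j-\ell_k(M\pi)\otimes\bt,
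\]
and therefore $R(y^j)=0$. Thus $\Delta=\ell_k\,z\otimes\bt+O(J\varepsilon\ell_k)$ for some $z$ with $\|z\|=O(J)$. As $\bt\perp\bn$, the second line of \eqref{Qform} is $O(J^2\varepsilon\ell_k^2)$.

If both members are $x$-points, or both are $y$-points, then $z$ is a nonzero integer multiple of $b$, and
\[
2LQ(P,P')/\ell_k^2\ge\ip{M(LI-M)b}b-O(J^2\varepsilon).
\]
Otherwise $|z_2|=\beta\kappa$, and \eqref{room} gives
\[
2LQ(P,P')/\ell_k^2\ge\frac{L^2\beta^2\kappa^2}8-\rho^2\sigma^2-O(J^2\varepsilon).
\]
By \eqref{margin}, both right-hand sides are at least $c_1-O(J^2\varepsilon)$ for some $c_1>0$. We fix $\varepsilon$ so small that they are positive. This also fixes $\delta$ and $t_0$.

(c) \emph{One member is $y^1$ or $y^2$.} We have $0<|\zeta_2|<Z$, and the later $\zeta_k$ decrease geometrically in absolute value. Hence the last coordinates of $y^1$ and $y^2$ differ from those of all other members by at least a fixed multiple of $Z$. We fix $Z$ so large that \eqref{far} applies with $k=1$.

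\emph{Step 4: conclusion.} Lemma \ref{lem:interp} yields an $L$-smooth convex function $g$ with the prescribed gradients. It satisfies $\nabla g(x^0)=\xi^0$ and \eqref{opt1}, while \eqref{subgrad} gives \eqref{opt2}. So the proposed sequence is the run of \eqref{alg} for $f=\Phi+g$ up to time $N$. Since $\Phi(x^k)=\rho\ip{S_k}{X_k}$, Lemma \ref{lem:curve}(iii) gives \eqref{slow}. For finite $N$, the dimension is $2|\mathcal I|+1=O(\log N)$. Finally, $\|x^0\|$ is bounded independently of $N$, and we rescale as in Remark \ref{rem:scale}.
\end{proof}

\subsection{Divergence in the plane}
Above, the change of $\nabla g(x^k)$ was essentially orthogonal to the motion. We now direct it along the motion, so that it can reverse the slope of $\Phi$. We first check that the steady motion described by \eqref{lag} is approached from rest.

\begin{lemma}\label{lem:lin}
Let $M$ be positive definite, let $\alpha_k\in[0,1]$ converge to $\alpha$, and define $\pi,\rho$ by \eqref{lag}. The equations
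\begin{equation}\label{lin}
\begin{aligned}
\pi^{k+1}&=(v_{k+1}-\alpha_kv_k)b+\beta M(v_{k+1}b-\pi^{k+1}+\pi^k),\\
\rho&=\tau(v_{k+1}-\alpha_kv_k)+(M\pi^{k+1})_1,
\end{aligned}
\end{equation}
with $v_0=0$ and $\pi^0=0$, determine a unique sequence $(v_k,\pi^k)\in\RR\times\RR^2$. It converges to $(1,\pi)$.
\end{lemma}

\begin{proof}
For $w\in\mathbb C$ with $\operatorname{Re}w\ge0$, put $w'=1-\alpha+\alpha w$. We claim that the system
\begin{equation}\label{hom}
(I+\beta wM)z=v(w'I+\beta M)b,\qquad\tau w'v+(Mz)_1=0
\end{equation}
has only the trivial solution $(v,z)\in\mathbb C\times\mathbb C^2$. The matrix $I+\beta wM$ is invertible, so a nontrivial solution has $v\ne0$. Diagonalizing $M$, with eigenvalues $m_1,m_2>0$, we then obtain
\[
\tau w'+\sum_{i=1}^2c_im_i\frac{w'+\beta m_i}{1+\beta m_iw}=0,\qquad c_i\ge0,\quad c_1+c_2=1.
\]
Each fraction has the form $(r_1+\alpha w)/(1+r_2w)$ with $r_1,r_2>0$. Its real part has the sign of $r_1+(\alpha+r_1r_2)\operatorname{Re}w+\alpha r_2|w|^2>0$. Since $\operatorname{Re}w'\ge0$, this is a contradiction.

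The case $w=1$ shows that \eqref{lin} determines $(v_{k+1},\pi^{k+1})$ as an affine function of $(v_k,\pi^k)$, with coefficients that are affine in $\alpha_k$. The limiting map fixes $(1,\pi)$. An eigenvalue $\Lambda$ of its linear part with $|\Lambda|\ge1$ would give a nontrivial solution of \eqref{hom} for $w=1-1/\Lambda$. So the limiting map is a contraction in some norm, with factor $r<1$. In that norm, the distances $\epsilon_k$ to $(1,\pi)$ satisfy $\epsilon_{k+1}\le(r+o(1))\epsilon_k+o(1)$, and they tend to zero.
\end{proof}

\begin{theorem}\label{thm:div}
Let $\beta,\tau>0$, and let $\alpha_k\in[0,1]$ converge to $\alpha$, where $\alpha^2>4\beta\tau(1-\alpha)$. For every sufficiently large $L$, there are a coercive polyhedral convex function $\Phi:\RR^2\to\RR$, an $L$-smooth convex function $g$ and a point $x^0$ with the following property. The run \eqref{alg} for $f=\Phi+g$ visits the unique minimizer of $\Phi$, and
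\[
\lim_{k\to\infty}\Phi(x^k)/k>0.
\]
If $\alpha=1$, this holds for every $L>0$, and $\Phi$ can be taken to be a weighted $\ell_1$ norm.
\end{theorem}

\begin{proof}
In \eqref{lag}, take $\mu'=L/4$ and $0<\kappa\le\mu$. We choose $\mu$, $\kappa$ and a further number $r$ in one of two ways.
\begin{itemize}
\item[(a)] For the first assertion, let $\mu=\alpha/(2\beta)$. Then $\rho=\mu+a-\alpha^2/(4\beta)+\beta\kappa^2$. Fix $\kappa$ so small that $\rho<\mu$, fix $r$ with $\rho<2r<\mu$, and let $L\to\infty$.
\item[(b)] For the second assertion, fix $L$, take $\kappa=\mu$ and $r=\rho=2\beta\mu^2$, and let $\mu\to0$.
\end{itemize}
In both cases, $\rho<2r$, the ratio $r/(\beta\kappa\mu)$ is constant, and $\varepsilon:=\sqrt{\mu/L}$ tends to zero. There are also fixed numbers $\nu_0<\nu<1$ such that eventually $2r/\mu\le\nu_0$. Expanding and using $2\mu|\Delta_1\Delta_2|\le\varepsilon(\mu\Delta_1^2+L\Delta_2^2)$, we get
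\begin{equation}\label{quad}
\frac12\ip{M\Delta}\Delta-\frac1L\|M\Delta\|^2\ge(1-O(\varepsilon))\Big(\frac\mu2\Delta_1^2+\frac L{16}\Delta_2^2\Big),\qquad\Delta\in\RR^2.
\end{equation}
In particular, $M$ is positive definite for small $\varepsilon$.

Take the sequence of Lemma \ref{lem:lin} and a point $x^0\in\RR b$. Define
\[
x^k=x^{k-1}+v_kb,\qquad y^k=x^k-\pi^k,\qquad\xi^k=My^k.
\]
Then $y^0=x^0$, and the first equation in \eqref{lin} says that $y^{k+1}=\wx^k-\beta(\xi^{k+1}-\xi^k)$. By Lemma \ref{lem:lin}, there is $k_0$ such that
\[
x_1^k-x_1^{k-1}\ge\nu,\qquad y_1^k-y_1^{k-1}\ge\nu,\qquad|y_2^k|\ge\beta\kappa/2\qquad\text{for }k\ge k_0.
\]
We choose $x^0$ so that $x^{k_1}=0$, with $k_1>k_0$ so large that $x_1^k,y_1^k\le-2$ for all $k<k_0$. On the family of all $x^k$ and $y^k$ with $k\ge0$, prescribe
\[
F(P)=\tfrac12\ip{MP}P-r\max\{P_1,0\},\qquad G(P)=MP-2r\,\iota(P)\,b.
\]
Here $\iota(P)=1$ if $P$ is a member $x^k$ with $k>k_1$, and $\iota(P)=0$ otherwise.

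We check that $Q(P,P')\ge0$ for different members when $\varepsilon$ is small. If $P_1,P_1'\le0$, this follows from \eqref{quad}. Assume now that one of $P_1,P_1'$ is positive. With $\Delta=P-P'$, inequality \eqref{quad} gives
\begin{equation}\label{Qplane}
Q(P,P')\ge(1-O(\varepsilon))\Big(\frac\mu2\Delta_1^2+\frac L{16}\Delta_2^2\Big)-\frac{4r^2}L+\Omega,
\end{equation}
where
\[
\Omega=2r\,\iota(P')\Delta_1-r\big(\max\{P_1,0\}-\max\{P_1',0\}\big).
\]
We always have $\Omega\ge-2r|\Delta_1|$. If $\iota(P')=0$ or $P_1\ge0$, then $\Omega\ge-r|\Delta_1|$.

Suppose first that $|\Delta_1|\ge2\nu$. Then $\Omega\ge-r\Delta_1^2/\nu$. Since $4r^2/L\le\mu\varepsilon^2$, inequality \eqref{Qplane} yields
\begin{equation}\label{caseA}
Q(P,P')\ge\frac\mu2\Delta_1^2\Big(1-\frac{\nu_0}\nu-O(\varepsilon)\Big)\ge0.
\end{equation}
Suppose next that $|\Delta_1|<2\nu$. Then both indices are at least $k_0$. If both members are $x$-points, or both are $y$-points, they are consecutive and $|\Delta_1|\ge\nu$. For $x$-points we have $P_1,P_1'\ge0$, because $x^{k_1}=0$. For $y$-points we have $\iota(P')=0$. Hence $\Omega\ge-r|\Delta_1|\ge-r\Delta_1^2/\nu$, and \eqref{caseA} holds again. In the remaining case $|\Delta_2|\ge\beta\kappa/2$. We bound the factor $1-O(\varepsilon)$ below by $1/2$ and minimize over $\Delta_1$, which gives
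\[
Q(P,P')\ge\frac{L\beta^2\kappa^2}{128}-\frac{4r^2}\mu-\frac{4r^2}L=L\beta^2\kappa^2\Big(\frac1{128}-O(\varepsilon^2)\Big)\ge0.
\]

Lemma \ref{lem:interp} now provides $g$ with $\nabla g(x^0)=\xi^0$ and \eqref{opt1}. By the second equation in \eqref{lin}, the vector $s^k$ in \eqref{opt2} has first coordinate $-\rho$ for $k\le k_1$ and $2r-\rho>0$ for $k>k_1$. Its second coordinate is $-(M\pi^k)_2$, whose absolute value is bounded by some $\rho'>0$. Thus \eqref{opt2} holds for
\[
\Phi(x)=\max\{-\rho x_1,(2r-\rho)x_1\}+\rho'|x_2|,
\]
which is a weighted $\ell_1$ norm in case (b). As $v_k\to1$, we obtain $\Phi(x^k)/k\to2r-\rho$.
\end{proof}

\begin{remark}
The experiments in \cite{PZHL24} use Nesterov's parameters, for which $\alpha_k\to1$. By Theorem \ref{thm:div}, a convex and coercive objective does not then ensure the boundedness of the iterates, which is assumed in \cite[Theorem 3.6]{PZHL24}. The theorem also shows that \cite[Lemma 3.2]{PZHL24} does not hold as stated. For $\beta=\tau=1$, $\alpha_k\equiv1$, the Euclidean kernel and no smooth term, that lemma would make $\Theta_k\ge\Phi(x^k)$ nonincreasing. Its proof inserts an upper bound for $\|x^{k+1}-\wx^k\|^2$ into a term whose coefficient is negative in this case.
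\end{remark}

We finish by combining the upper and lower bounds.

\begin{corollary}\label{cor}
Let $\beta,\tau>0$ and $\alpha_k\equiv\alpha\in[0,1)$, and let $p^\star$ be as in Definition \ref{def:exp}.
\begin{itemize}
\item[\rm(i)] For every $L>0$, we have $p^\star\le(1+\gamma^2/64)^{-1/2}<1$.
\item[\rm(ii)] If $\alpha=0$, then $p^\star\ge(1+\gamma^2)^{-1/2}$.
\item[\rm(iii)] If $\alpha^2\le\beta\tau(1-\alpha)$ and $\beta L^2\ge(1-\alpha)(\tau+L)$, then $p^\star\ge(1+42\gamma^2)^{-1/2}$.
\item[\rm(iv)] We have $p^\star>0$ for every $L>0$ if and only if $\alpha^2\le4\beta\tau(1-\alpha)$.
\end{itemize}
\end{corollary}

\begin{proof}
Item (i) follows from Theorem \ref{thm:lower}, and (ii) from Theorem \ref{thm:upper}(iii). In (iii) we have $K\le2\beta L^2$, so $\beta L^2/a\le2\gamma^2$, and Theorem \ref{thm:upper}(ii) applies. Item (iv) follows from Theorems \ref{thm:upper}(i) and \ref{thm:div}, together with Remark \ref{rem:scale}.
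\end{proof}

\section{Conclusion}\label{Sec:Con}
For convex objectives with a smooth subtracted function, the proximal step on $g^*$ forfeits the dimension-free rate $O(1/N)$ of the proximal DCA, and no constant inertia in $[0,1]$ restores it. For the Euclidean kernel without inertia, we determined $((p^\star)^{-2}-1)^{1/2}$ within a factor of $8$ for all $\beta$, $\tau$ and $L$. We also found the exact range of constant inertia in which some polynomial rate survives for every $L$. The exact value of $p^\star$ remains open. The slow examples of Theorem \ref{thm:lower} use a dimension that grows logarithmically with the horizon, so they do not decide the asymptotic rate on a fixed finite-dimensional problem.

\begin{thebibliography}{99}

\bibitem{AKZ24}
Abbaszadehpeivasti, H., de Klerk, E., Zamani, M.: On the rate of convergence of the difference-of-convex algorithm (DCA).
J. Optim. Theory Appl. \textbf{202}, 475--496 (2024)

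\bibitem{AM17}
Azagra, D., Mudarra, C.: An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces.
J. Math. Anal. Appl. \textbf{446}, 1167--1182 (2017)

\bibitem{BB19}
Banert, S., Bo\c{t}, R.I.: A general double-proximal gradient algorithm for d.c. programming.
Math. Program. \textbf{178}, 301--326 (2019)

\bibitem{BC17}
Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn.
Springer (2017)

\bibitem{CT93}
Chen, G., Teboulle, M.: Convergence analysis of a proximal-like minimization algorithm using Bregman functions.
SIAM J. Optim. \textbf{3}, 538--543 (1993)

\bibitem{FFS23}
Faust, O., Fawzi, H., Saunderson, J.: A Bregman divergence view on the difference-of-convex algorithm.
In: Proceedings of AISTATS, PMLR \textbf{206} (2023)

\bibitem{GFJ15}
Ghadimi, E., Feyzmahdavian, H.R., Johansson, M.: Global convergence of the heavy-ball method for convex optimization.
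In: European Control Conference, pp. 310--315 (2015)

\bibitem{GDT23}
Goujaud, B., Dieuleveut, A., Taylor, A.: Counter-examples in first-order optimization: a constructive approach.
IEEE Control Syst. Lett. \textbf{7}, 2485--2490 (2023)

\bibitem{GT26}
Gratton, S., Toint, Ph.L.: Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof.
arXiv:2601.15970 (2026)

\bibitem{Niu26}
Niu, Y.S.: Continuous-time dynamics of the difference-of-convex algorithm.
arXiv:2604.06926 (2026)

\bibitem{PZHL24}
Pan, C., Zhou, Y., He, H., Ling, C.: An inertial Bregman proximal DC algorithm for generalized DC programming with application to data completion.
arXiv:2409.05069 (2024)

\bibitem{PDLT97}
Pham Dinh, T., Le Thi, H.A.: Convex analysis approach to DC programming: theory, algorithms and applications.
Acta Math. Vietnam. \textbf{22}, 289--355 (1997)

\bibitem{SSC03}
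Sun, W., Sampaio, R., Candido, M.: Proximal point algorithm for minimization of DC functions.
J. Comput. Math. \textbf{21}, 451--462 (2003)

\bibitem{THG17}
Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods.
Math. Program. \textbf{161}, 307--345 (2017)

\bibitem{VG25}
Vernimmen, P., Glineur, F.: Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions.
arXiv:2506.17145 (2025)

\end{thebibliography}

\end{document}
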